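# A subquadratic algorithm for the Single Source Weber Problem with Limited Distances under polygonal norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the Single Source Weber Problem with Limited Distances (SSWPLD) examine the regions induced by $n$ balls in the plane, and there can be $\Theta(n^2)$ of them. This paper shows that most regions can be skipped, on every instance, when distances are measured by a fixed polygonal norm or gauge, such as the rectilinear norm. For arbitrary real centers, radii and weights, a randomized algorithm finds an exact optimum with high probability in $O(n^{2-\delta})$ time on a real RAM. The constant $\delta>0$ is very small and depends only on the number of sides of the polygon. The result follows from a general theorem on optimization over arrangements with a fixed set of directions, proved by a reduction to the hyperclique listing algorithm of Bringmann and Gorbachev. For the $\ell_p$ norms with $1<p<\infty$, including the Euclidean norm, a conditional obstruction is given. A high-accuracy algorithm of the same speed would detect $k$-term arithmetic progressions with an exponent below $2$ that is independent of $k$, which is not known to be possible.

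*Keywords: Weber problem, block norms, arrangements, hypercliques.*

## 1 The problem

In the Single Source Weber Problem with Limited Distances (SSWPLD), one facility serves $n$ customers in the plane. Customer $i$ has a center $O_i$, a radius $r_i\ge 0$ and a weight $w_i\ge 0$. Distances are measured by a gauge $\gamma(Y)=\min\{\lambda\ge 0: Y\in\lambda\mathcal B\}$, whose unit ball $\mathcal B$ is compact, convex and contains the origin in its interior. The task is to find a point $X\in\mathbb R^2$ minimizing

$$F(X)=\sum_{i=1}^n w_i\min\{\gamma(X-O_i),\,r_i\}.$$

The gauge is *polygonal* if $\mathcal B$ is a polygon. The symmetric polygonal gauges are the block norms of location theory [22].

Drezner et al. [10] solved the Euclidean problem by solving an ordinary Weber problem for each region induced by the balls $O_i+r_i\mathcal B$. Aloise et al. [3] and Venkateshan [21] corrected the enumeration of the regions on degenerate instances. Righini [19] reduced its cost to $O(n^2\log n)$ and suggested skipping some regions as a further development. Since the number of regions can be quadratic, any substantial improvement must avoid the enumeration.

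Polygonal gauges meet the same barrier. As in the ordinary Weber problem [12], an optimum lies at an intersection of two among $O(n)$ lines, and these candidates can be examined in near-quadratic time. We know of no published $O(n^{2-\delta})$ worst-case bound, even for the rectilinear norm. The related problem of translating a convex polygon to cover the most points also has a near-quadratic worst-case bound [4].

Several quadratic and cubic barriers fell in 2026. Alman and Vassilevska Williams [2] solved 3SUM in $O(n^{2-\delta})$ time; see [15] for real inputs. Hyperclique detection was accelerated in [1, 6, 14], and Bringmann and Gorbachev [5] obtained fast algorithms for listing hypercliques and for finding one of minimum weight. By a reduction of Dudek et al. [11], $k$-term arithmetic progressions in a subset of $\{1,\dots,N\}$ can therefore be detected in $O(N^{2-\delta_k})$ time.

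These results do not apply directly to the SSWPLD, for two reasons. First, the objective multiplies accumulated weights by coordinates, so it is not a sum of hyperedge weights. Second, the lines have arbitrary real positions and possibly irrational slopes, so their intersections do not have the additive indexing used in [11].

Section 2 removes the first obstacle, by extending hyperclique optimization to semialgebraic objectives. Section 3 removes the second. It shows that every arrangement with a fixed set of directions splits into a negligible part, parts where one direction can be dropped, and parts with approximate additive structure.

The main result is that **the SSWPLD with any fixed polygonal gauge can be solved exactly, with high probability, in $O(n^{2-\delta})$ time on a real RAM** (Theorem 5). The same method finds the best region of such an arrangement for any fixed semialgebraic function of additive data, which includes maximal covering (Corollary 1). Section 4 gives a reduction indicating that the other $\ell_p$ norms behave differently (Theorem 6).

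Several ingredients are borrowed. The elimination step of Section 2 combines point location by sampling [9, 18] with an idea of Fredman [17], used for real-valued triangle problems in [8]. Its outcome is a counterpart, for labels on hyperedges, of the semialgebraic regularity lemma [16]. The algorithmic use of Balog–Szemerédi–Gowers covers is due to Chan and Lewenstein [7]. The parametrization in Step 4 is an approximate version of the classical one used in [11].

## 2 Optimization over labelled tuples

**Conventions.** The model is a real RAM with arithmetic operations, comparisons, finitely many built-in constants, and random integer words of logarithmic length. Real numbers are never rounded. The notation $\tilde O$ hides polylogarithmic factors, and $[N]=\{1,\dots,N\}$. Instances below a constant size are solved exhaustively.

An *objective* is a fixed semialgebraic function $\Phi$. By the Tarski–Seidenberg theorem, the test $\Phi(y)<\Phi(y')$ is decided by the signs of a fixed list of polynomials, so it takes constant time. All exponents in Sections 2 and 3 depend only on the number of directions, the number of variables, and the number and degrees of the polynomials involved. Multiplicative constants may also depend on the directions themselves.

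The optimization procedures can err only by missing the optimum. A procedure that succeeds within time $T$ with constant probability can thus be stopped at time $T$ and repeated $O(\log n)$ times. This makes the error probability smaller than any prescribed inverse power of $n$, and it is done without further mention.

**Tuples and cells.** Fix $k\ge3$. A function of $v=(v_1,\dots,v_k)\in[N]^k$ is *$t$-free* if it does not depend on $v_t$. It is stored in a table of $N^{k-1}$ entries. A *cell* is a set $C_1\cap\dots\cap C_k$, where $C_t$ has a $t$-free indicator function.

The elements of a cell are exactly the $k$-hypercliques of a $(k-1)$-uniform $k$-partite hypergraph. Hence the following is a special case of [5, Theorem 1.6].

**Theorem 1 (Bringmann and Gorbachev)** *For every $k\ge3$ there is $\beta\in(0,1]$ such that the elements of a cell $C$ can be listed deterministically in $\tilde O(N^{k-\beta}+|C|)$ time.*

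A real function on $[N]^k$ has *order $j$ and length $d$* if it is given as

$$f=\sum_{s=1}^d f_{s,1}f_{s,2}\cdots f_{s,j},\qquad f_{s,t}\text{ being $t$-free}.$$

**Lemma 1** *Let a fixed number of functions of order $j\le k$ and fixed length be given, and let $0<\varepsilon\le1/2$. For a constant $c$, a randomized algorithm partitions $[N]^k$ into at most $\varepsilon^{-c}$ cells in $O(\varepsilon^{-c}N^{k-1})$ time, and marks each cell as decided or undecided. On a decided cell every function has a constant, known sign. The expected total size of the undecided cells is at most $\varepsilon N^k$.*

*Proof.* The proof is by induction on $j$. For each $j$ it suffices to treat one function. Several functions are handled by dividing $\varepsilon$ by their number and taking the common refinement, since an intersection of cells is a cell. For $j=1$ the function is $1$-free, and its three sign sets are cells.

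Let $j>1$, and assume $d\ge2$ by adding a zero term if necessary. Write $f=\langle \mathbf a,\mathbf b\rangle$, where $\mathbf a_s=f_{s,1}\cdots f_{s,j-1}$ and $\mathbf b_s=f_{s,j}$. Let $v[i]$ denote $v$ with $v_j$ replaced by $i$. Draw $i_1,\dots,i_r$ independently and uniformly from $[N]$. Let $g_1(v),\dots,g_{r+d}(v)$ be the vectors $\mathbf a(v[i_1]),\dots,\mathbf a(v[i_r])$ followed by the unit vectors of $\mathbb R^d$. All of them are $j$-free.

Let $\Gamma(v)$ be the cone of vectors $p$ such that, for every $l$, the product $\langle g_l,p\rangle$ is zero or has the sign of $\langle g_l,\mathbf b\rangle$. This polyhedral cone contains $\mathbf b$, and it is pointed because of the unit vectors. By Carathéodory's theorem, $\mathbf b$ is a combination with positive coefficients of at most $d$ linearly independent extreme rays. Each extreme ray is spanned by a vector $p$ defined by

$$\langle x,p\rangle=\pm\det(x,g_{l_1},\dots,g_{l_{d-1}})\qquad\text{for all }x. \tag{1}$$

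A *name* $\pi$ is a list of at most $d$ choices of a sign and indices in (1). It defines vectors $p^\pi_s(v)$. There are $M=O(r^{d^2})$ names. A name is *valid* at $v$ if its vectors are linearly independent, belong to $\Gamma(v)$, and have $\mathbf b(v)$ as a positive combination. The empty name is valid when $\mathbf b(v)=0$.

Let $\pi(v)$ be the first valid name. This function is $j$-free, and its table is computed in $O(MrN^{k-1})$ time.

For a fixed name $\pi$, put $f^\pi_s=\langle\mathbf a,p^\pi_s\rangle$. Every entry of the corresponding determinant is a product of $t$-free factors with $t<j$. Hence $f^\pi_s$ has order $j-1$ and length $d!$. Apply the induction hypothesis to these functions with error $\varepsilon/(2M)$, and intersect the resulting cells with $\{v:\pi(v)=\pi\}$. Doing this for every name gives a partition of $[N]^k$ into cells.

On a cell belonging to $\pi$, the function $f$ is pointwise a positive combination of the $f^\pi_s$. Its sign is therefore known if their signs are known and no two are strictly opposite. All other cells are marked as undecided. The inductive calls contribute at most $\varepsilon N^k/2$ undecided tuples in expectation.

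It remains to count the tuples with opposite signs. Fix all coordinates except $v_j$. Say that $i\in[N]$ *conflicts* with $\pi$ if the numbers $\langle\mathbf a(v[i]),p_s^\pi(v)\rangle$ include a positive and a negative one. By the definition of $\Gamma(v)$, no sampled index conflicts with a valid name.

Condition on the at most $d^2$ samples mentioned in $\pi$. If more than $\varepsilon N/4$ indices conflict with $\pi$, then $\pi$ is valid with probability at most $(1-\varepsilon/4)^{r-d^2}$. For a suitable $r=O(\varepsilon^{-2})$, this is at most $\varepsilon/(4M)$. By a union bound over the names, the expected fraction of indices conflicting with $\pi(v)$ is at most $\varepsilon/2$.

Finally, $r$ and $M$ are polynomial in $1/\varepsilon$, which gives the bounds on time and on the number of cells. $\square$

In the *tuple problem*, a $t$-free label $\lambda_t(v)$ is given for each $t\in[k]$. Labels are real vectors of fixed dimension. A tuple is feasible if $\lambda(v)=(\lambda_1(v),\dots,\lambda_k(v))$ belongs to a fixed semialgebraic set. One must find a feasible tuple minimizing $\Phi(\lambda(v))$, or report that none exists.

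**Theorem 2** *The tuple problem can be solved in expected time $\tilde O(N^{k-\eta})$ for a constant $\eta\in(0,1]$.*

*Proof.* Draw $s=\lceil1/\varepsilon\rceil$ uniformly random tuples. Call a tuple *improving* if it is feasible and strictly better than every feasible tuple drawn. In the order of non-decreasing value, the $i$-th feasible tuple can be improving only if the sample misses the first $i$. The expected number of improving tuples is thus at most

$$\sum_{i=1}^{N^k}(1-i/N^k)^s\le \frac{N^k}{s+1}\le\varepsilon N^k.$$

Whether $v$ is improving is decided by the signs of a fixed number of polynomials of fixed degree in $\lambda(v)$. Their coefficients depend on the best tuple drawn. Expanded into monomials, they are functions of order $k$ and fixed length.

Apply Lemma 1 to these functions. Use Theorem 1 to list all undecided cells and all decided cells consisting of improving tuples. The best feasible tuple drawn or listed is optimal. The expected time is $\tilde O(\varepsilon^{-c}N^{k-\beta}+\varepsilon N^k)$. Take $\varepsilon=N^{-\eta}$ with $\eta=\beta/(c+1)$. $\square$

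## 3 A new algorithm

Fix a set of $k\ge2$ directions. In this section a *polygon* is an intersection of a bounded number of open or closed halfplanes whose bounding lines have these directions.

In the *vertex problem*, $n$ polygons $P_i$ are given, each with a real vector $c_i$ of fixed dimension. Put

$$S(X)=\sum_{i:\,X\in P_i}c_i.$$

A *vertex* is an intersection of two non-parallel bounding lines, possibly of different polygons. One must find a vertex minimizing $\Phi(X,S(X))$. No general position is assumed.

**Observation 1** *The SSWPLD for a gauge with $s$ sides is a vertex problem with $O(n)$ polygons, at most $2s$ directions and a quadratic objective.*

Indeed, discard the customers with $r_i=0$, and partition each ball $O_i+r_i\mathcal B$ into its center and $s$ half-open triangles with apex $O_i$. On each part, $w_i(\gamma(X-O_i)-r_i)$ is affine. Attach its three coefficients to that part. Then, for $X=(x,y)$,

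$$F(X)=\sum_i w_ir_i+\langle S(X),(x,y,1)\rangle .$$

The function $F$ is continuous, bounded, and affine on every closed face of the arrangement of the bounding lines. These faces contain no full line, so $F$ attains its minimum at a vertex.

The vertex problem is solved in four steps. Step 1 replaces polygons by strips. Step 2 disposes of the easy parts of the arrangement and assigns a length scale to the others. Step 3 groups the remaining parts into a few products with small sumsets. Step 4 reduces each such product to tuple problems.

### 3.1 Step 1: From polygons to strips

A *strip problem* of size $n$ has fixed non-zero *slopes* $\theta_1,\dots,\theta_q$. Its input consists of sets $A,B,Z_1,\dots,Z_q$ of at most $n$ reals each. The *breakpoints* $Z_t$ partition the real line into *pieces*: the breakpoints themselves and the complementary open intervals. Every element of $A$, every element of $B$ and every piece has a label of fixed dimension.

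The value of a pair $(a,b)\in A\times B$ is a fixed objective of $q+2$ labels. They are the labels of $a$, of $b$, and, for each $t$, of the piece containing

$$\ell_t(a,b)=a+\theta_tb.$$

A pair of minimum value is required. One pair can be evaluated in $O(\log n)$ time.

**Lemma 2** *If the strip problems with $k-2$ slopes constructed below can be solved in $\tilde O(n^{2-\delta})$ time, where $0<\delta\le1$, then the vertex problem can be solved in $\tilde O(n^{2-\delta/9})$ time.*

*Proof.* Treat each pair of directions separately, in coordinates that make them horizontal and vertical. The corresponding vertices form a grid $A\times B$ with $|A|,|B|=O(n)$. The other bounding lines are level lines of forms $x+\theta_ty$ with $\theta_t\neq0$. Membership in a polygon is a conjunction of interval conditions on $k$ linear forms. A range tree therefore returns $S(X)$ in polylogarithmic time, after $\tilde O(n)$ preprocessing.

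Let $g=\lceil n^{1/3}\rceil$ and $K=g^{\delta/3}$. Split $A$ and $B$ into groups of $g$ consecutive elements, the last groups being possibly smaller. A *box* is the convex hull of a product of two groups. A *corner* is an intersection of two non-parallel bounding lines of the same polygon.

Only $O(n)$ boxes contain a corner. Each line meets $O(n/g)$ boxes, so only $O(n^2/(Kg^2))$ boxes meet more than $Kg$ lines, counted with multiplicity. Evaluate all grid points in boxes of these two kinds. This takes $\tilde O(n^{5/3}+n^2/K)$ time.

Consider any other box, and let $\chi,\chi'$ be the indicators of two halfplanes of one polygon. The pair $(\chi,\chi')$ cannot take all four values on the box. This is immediate for parallel boundaries. For non-parallel boundaries, a compact convex set meeting all four closed quadrants contains their common corner.

Hence $(\chi-e)(\chi'-e')=0$ on the box for some $e,e'\in\{0,1\}$. This identity expresses $\chi\chi'$ as an affine function of $\chi$ and $\chi'$. Repeated substitution expresses the indicator of the polygon as an affine function of its halfplane indicators, in constant time.

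Do this for the at most $Kg$ polygons having a line that meets the box. All other polygons have constant indicators there, as do all halfplanes whose boundaries miss the box. Thus $S$ is a constant plus a sum of $k$ step functions, one per direction, each with at most $Kg$ breakpoints. One range query determines the constant.

After including the constant and the coordinates in the labels, we have a strip problem of size at most $Kg$, built in $\tilde O(Kg)$ time. Together these problems take $\tilde O((n/g)^2(Kg)^{2-\delta})=\tilde O(n^2/K)$ time. $\square$

### 3.2 Step 2: Classification of rectangles

Strip problems are solved by induction on $q$. Let $q\ge1$, and suppose that the problems with $q-1$ slopes arising below can be solved with exponent $2-\delta'$, where $0<\delta'\le1$. For a small constant $\zeta>0$, chosen in Section 3.5, set

$$h=\lceil n^\zeta\rceil,\qquad K=h^{\delta'/8},\qquad m=\lceil n/h\rceil,\qquad (h_1,h_2,h_3)=(h,h^4,h^7).$$

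Remove fewer than $h_3$ elements from each of $A$ and $B$, so that their sizes become multiples of $h_3$. Evaluate the $O(nh_3)$ pairs involving a removed element.

For $j=1,2,3$, split each sorted set into *groups of level $j$*, consisting of $h_j$ consecutive elements. Groups of level $1$ are called *blocks*. For a block $I$, let $\omega_j(I)$ be the diameter of the group of level $j$ containing it. Then $0<\omega_1(I)<\omega_2(I)<\omega_3(I)$. A *rectangle* is a product $I\times J$ of a block of $A$ and a block of $B$.

#### 3.2.1 Step 2.1: Easy rectangles

A rectangle is *crowded* if its convex hull meets more than $Kh$ of the lines $\ell_t=z$ with $z\in Z_t$ and $t\in[q]$. Each line meets at most $2m$ such hulls, so $O(m^2/K)$ rectangles are crowded. All their pairs are evaluated.

Slope $t$ is *idle* on $I\times J$ if the piece containing $a+\theta_tb$ depends there only on $a$, or only on $b$. This is tested in $\tilde O(h)$ time, by locating the two ends of every row and column.

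If a rectangle is not crowded and has an idle slope, append the label of that piece to the label of the element on which it depends. The result is a strip problem of size at most $Kh$ with $q-1$ slopes. It is solved recursively in $\tilde O((Kh)^{2-\delta'})=\tilde O(h^2/K)$ time.

The remaining rectangles are *hard*. Since none of their slopes is idle, they have the following property.

**Observation 2** *If $I\times J$ is hard, then for every $t$ some segment $\operatorname{conv}(I)\times\{b\}$ with $b\in J$ meets a line $\ell_t=z$ with $z\in Z_t$. The same holds for some segment $\{a\}\times\operatorname{conv}(J)$ with $a\in I$.*

#### 3.2.2 Step 2.2: Choice of scales

A number $\sigma$ *fits* a block $I$ if $\omega_1(I)<\sigma<\omega_3(I)$. The input may involve very many orders of magnitude, but a few scales suffice.

**Lemma 3** *One can choose $O(K)$ scales and assign to all but $O(m^2/K)$ hard rectangles a scale fitting both of their blocks, in $\tilde O(m^2)$ time.*

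*Proof.* Fix $j\in\{1,2\}$. We first count the hard rectangles with $\omega_{j+1}(I)\le\omega_j(J)$. By Observation 2, each has a witness consisting of a line $\ell_1=z$, the group $I^*\supseteq I$ of level $j+1$, and an element $b\in J$ whose row meets the line. The line and $b$ determine the rectangle.

For a fixed line and a fixed $I^*$, the element $b$ lies in an interval of length $\operatorname{diam}(I^*)/|\theta_1|$. It also belongs to a group of level $j$ and diameter at least $\operatorname{diam}(I^*)$. Only $O(1)$ such groups meet that interval, so there are $O(h_j)$ choices of $b$. The number of witnesses is

$$O\!\left(n\cdot\frac n{h_{j+1}}\cdot h_j\right)=O(m^2/h).$$

The same bound holds with $I$ and $J$ exchanged. For every other hard rectangle, both $\omega_2(I)$ and $\omega_2(J)$ fit both blocks, and so does every number between them.

Now sort all blocks of $A$ and $B$ together by $\omega_2$, and mark every $\lceil m/K\rceil$-th block. The scales are the values of $\omega_2$ at the marked blocks. All but $O(m^2/K)$ pairs of blocks have a marked block between them in this order, which supplies the required scale. $\square$

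All pairs in hard rectangles without a scale are evaluated. For each scale $\sigma$, the rectangles assigned to it are the edges of a bipartite graph $G_\sigma$ on the blocks. Isolated vertices are added to give each side $m$ vertices.

### 3.3 Step 3: Covering the hard rectangles

The next lemma is the graph argument behind the Balog–Szemerédi–Gowers theorem, in the covering form of [7]. A proof is included for completeness.

**Lemma 4** *Let $G$ be a bipartite graph with $m$ vertices per side, and let $1/m\le\alpha\le1$. With high probability, in $\tilde O(\alpha^{-7}m^2)$ time one can find $O(\alpha^{-2})$ products $\mathcal I\times\mathcal J$ covering all but $\alpha m^2$ edges, such that every $(I,J)\in\mathcal I\times\mathcal J$ is joined by $\Omega(\alpha^5m^2)$ walks of length three in $G$.*

*Proof.* Consider the graph of uncovered edges, as long as it has more than $\alpha m^2$ edges. Temporarily ignore left vertices of degree below $\alpha m/2$. Put $\xi=\alpha^2/128$. Call two left vertices *weak partners* if they have fewer than $\alpha\xi m/4$ common neighbors.

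Let $U$ be the neighborhood of a random right vertex. Its expected size is at least $\alpha m/2$, and it contains at most $\alpha\xi m^2/4$ ordered weak pairs in expectation. Let $U_0$ consist of the members of $U$ with at most $\xi m$ weak partners in $U$. Then $\mathbb E|U_0|\ge\alpha m/4$, so $|U_0|\ge\alpha m/8$ with probability at least $\alpha/8$.

For each member of $U$, estimate its number of weak partners in $U$ to within $\xi m/2$, by testing $O(\xi^{-2}\log m)$ random left vertices. This takes $\tilde O(\alpha^{-4}m^2)$ time. With high probability it yields a set $\mathcal I$ with $U_0\subseteq\mathcal I\subseteq U$, whose members have at most $2\xi m$ weak partners in $U$. After $\tilde O(1/\alpha)$ trials we obtain $|\mathcal I|\ge\alpha m/8$.

Let $\mathcal J$ be the set of right vertices with at least $4\xi m$ neighbors in $\mathcal I$. The product $\mathcal I\times\mathcal J$ covers at least $\alpha^2m^2/16-4\xi m^2=\alpha^2m^2/32$ new edges. Hence $O(\alpha^{-2})$ rounds suffice.

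For $(I,J)\in\mathcal I\times\mathcal J$, at least $2\xi m$ neighbors $I'$ of $J$ are not weak partners of $I$. Each gives at least $\alpha\xi m/4$ walks $I,J',I',J$. $\square$

Apply Lemma 4 to each $G_\sigma$ with $\alpha=K^{-2}$. The total time is $\tilde O(K^{15}m^2)=\tilde O(n^2/K)$, since $K^8\le h$. There remain $O(m^2/K)$ uncovered rectangles, whose pairs are evaluated, and $O(K^5)$ products.

Consider one product, and let $A'$ and $B'$ be the unions of its blocks. Divide coordinates and breakpoints by $\sigma$, leaving the labels unchanged. For a finite set $T\subset\mathbb R$, write $\lfloor T\rfloor=\{\lfloor x\rfloor:x\in T\}$ and $\nu(T)=|\lfloor T\rfloor|$. This notation is used only in the analysis.

**Lemma 5** *With $L=h^{19}$, the following hold.*

*(i) Every interval of length $1$ contains at most $L$ elements of $A'$ and at most $L$ elements of $B'$.*

*(ii) $\nu(A'+\theta_tB')\le Ln$ for every $t$.*

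*Proof.* An interval of length $1$ meets at most two groups of level $3$ of $A$ whose diameter exceeds $1$, and likewise for $B$. On each side it therefore contains at most $2h_3$ elements of blocks that the scale fits. This proves (i).

Fix $t$. By Observation 2, every edge of $G_\sigma$ has a breakpoint in $Z_t$ within $1+|\theta_t|$ of all values of $\ell_t$ on its rectangle. Choose one for every edge. Let $a\in I\in\mathcal I$ and $b\in J\in\mathcal J$. For a walk $I,J',I',J$ and elements $a'\in I'$, $b'\in J'$,

$$a+\theta_tb=(a+\theta_tb')-(a'+\theta_tb')+(a'+\theta_tb)=z_1-z_2+z_3+O(1),$$

where $z_1,z_2,z_3$ are the breakpoints of the three edges.

Given $a$ and $z_1$, the element $b'$ is determined up to $O(1)$, so there are $O(h_3)$ choices of $J'$. Likewise, $b$ and $z_3$ leave $O(h_3)$ choices of $I'$. Thus every element of $A'+\theta_tB'$ is within $O(1)$ of $z_1-z_2+z_3$ for $\Omega(\alpha^5m^2/h_3^2)$ distinct triples.

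There are at most $n^3$ triples, and each serves $O(1)$ unit intervals. Therefore $\nu(A'+\theta_tB')=O(K^{10}h^{16}n)=O(h^{18}n)$, which proves (ii) for large $n$. $\square$

### 3.4 Step 4: Reduction to tuples

**Lemma 6** *There are constants $c',\eta'>0$ with the following property. If (i) and (ii) of Lemma 5 hold with $2\le L\le n^{1/5}$, then the best pair in $A'\times B'$ can be found with high probability in $\tilde O(n^2/L+L^{c'}n^{2-\eta'})$ time.*

*Proof.* If $|A'|<n/L$ or $|B'|<n/L$, evaluate all pairs. Assume otherwise.

**Small sumsets.** We use the Plünnecke–Ruzsa inequality [20, Chapter 6]. It states that, for finite non-empty $P,Q\subset\mathbb Z$,

$$|P+Q|\le\kappa|P|\quad\Longrightarrow\quad|iQ-jQ|\le\kappa^{i+j}|P|,$$

where $iQ$ is the $i$-fold sumset. Rounding the terms of a sum of bounded length changes $\nu$ by at most a constant factor. So does multiplication by a fixed non-zero number.

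Let $P=\lfloor A'\rfloor$ and $Q_t=\lfloor\theta_tB'\rfloor$. By (i), these sets have size $\Omega(n/L^2)$. By (ii), $|P+Q_t|=O(Ln)$. The inequality with base set $Q_1$ gives $|P+P|=O(L^6n)$. Hence $E=P\cup Q_1\cup\dots\cup Q_q$ satisfies $|P+E|=O(L^8)|P|$. A second application gives

$$\nu(T)=O(L^{8j}n) \tag{2}$$

for every signed sum $T$ of a fixed number $j$ of sets chosen from $A',\theta_1B',\dots,\theta_qB'$.

**A pattern.** Put $k=q+2$, $\ell_{q+1}(x,y)=x$ and $\ell_{q+2}(x,y)=y$. Define

$$e_t=(-\theta_t,1)\ \ (t\le q),\qquad e_{q+1}=(0,1),\qquad e_{q+2}=(-\theta_1,0),$$

so that $\ell_t(e_t)=0$ for all $t\in[k]$. Let $N=\lfloor n^{1/(4k)}\rfloor$. We choose elements $b_{t,i}\in B'$, for $t\in[k]$ and $i\in[N]$, such that the points

$$s(v)=\sum_{t=1}^k b_{t,v_t}e_t,\qquad v\in[N]^k,$$

have pairwise $\ell_\infty$ distances at least $2$.

They are chosen greedily, in order of increasing $t$. When $b_{t,i}$ is chosen, each earlier $b_{t,i'}$, together with each pair of partial sums over $1,\dots,t-1$, forbids an interval of length $O(1)$. At most $O(LN^{2k-1})<n/L$ elements are forbidden, so a choice exists. The construction takes $O(n^{3/2})$ time.

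The purpose of the pattern is that, for every point $o$, **the function $v\mapsto\ell_t(o+s(v))$ is $t$-free.**

**Covering by translates.** Let $U_1$ and $U_2$ be the sets of first and second coordinates of the points $(a,b)-s(v)$, with $(a,b)\in A'\times B'$ and $v\in[N]^k$. Each can be computed and sorted in $\tilde O(nN^k)$ time. Both $U_1$ and $\theta_1U_2$ are contained in signed sums to which (2) applies with $j=k$.

Choose maximal subsets $T_i\subseteq U_i$ with gaps at least $1$. Then $|T_i|\le\nu(U_i)=O(L^{8k}n)$.

Say that $o\in T_1\times T_2$ *catches* $X\in A'\times B'$ if $\|X-o-s(v)\|_\infty<1$ for some $v$. By maximality, every $v$ provides such a point $o$. By the separation of the pattern, distinct tuples provide distinct points. Thus every $X$ is caught by at least $N^k$ points.

Draw $\lceil4|T_1||T_2|N^{-k}\ln n\rceil$ random points of $T_1\times T_2$. With probability at least $1-n^{-2}$, they catch all of $A'\times B'$.

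**Dense breakpoints.** Let $R=1+\max_t|\theta_t|$. Call $X\in A'\times B'$ *dense* if, for some $t\le q$, more than $L^2$ points of $Z_t$ lie within $2R$ of $\ell_t(X)$.

For each $t$, take a maximal subset of $Z_t$ with gaps at least $1$. Keep those members that have more than $L^2$ breakpoints within $4R+1$. Only $O(n/L^2)$ are kept, because each breakpoint is counted $O(1)$ times.

If $X$ is dense for $t$, then $\ell_t(X)$ is within $2R+1$ of a kept point. For each kept point and each $b\in B'$, this leaves $O(L)$ elements $a\in A'$, found by binary search. All dense pairs can therefore be evaluated in $\tilde O(n^2/L)$ time.

**The tuple problems.** For each drawn point $o$ and each choice of positive integers $j_1,\dots,j_k\le3L^2$, define the following functions of $v$.

- For $t\le q$, $\pi_t(v)$ is the $j_t$-th piece of $Z_t$, counting to the right from the piece containing $\ell_t(o+s(v))-R$.
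- $a(v)$ is the $j_{q+1}$-th element of $A'$ to the right of $\ell_{q+1}(o+s(v))-1$.
- $b(v)$ is the $j_{q+2}$-th element of $B'$ to the right of $\ell_{q+2}(o+s(v))-1$.

If too few pieces or elements exist, use the last one. The $t$-th of these $k$ functions is $t$-free. Let $\lambda_t(v)$ consist of a description of the selected piece or element, together with its original label.

Declare $v$ feasible if $a(v)+\theta_tb(v)\in\pi_t(v)$ for every $t\le q$. Give it the value of the original objective on the selected labels. This is a tuple problem, built in $\tilde O(N^{k-1})$ time.

Every feasible tuple represents a pair of $A'\times B'$ with its correct value. Conversely, let a pair $X$ that is not dense be caught by $o$ through $v$. For $t\le q$ we have $|\ell_t(X)-\ell_t(o+s(v))|<R$, so the piece containing $\ell_t(X)$ is among the first $2L^2+1$ counted. By (i), each coordinate of $X$ is among the first $2L$ elements counted. Hence $X$ is represented for some choice of $j_1,\dots,j_k$.

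There are $\tilde O(L^{18k}n^2N^{-k})$ tuple problems. By Theorem 2 they take $\tilde O(L^{18k}n^2N^{-\eta})$ time in total. The lemma follows with $c'=18k$ and $\eta'=\eta/(4k)$. $\square$

### 3.5 Computational complexity

Steps 2 to 4 are summarized in Algorithm 1.

**Algorithm 1** The algorithm for the strip problem.

```
 1: procedure Strips(A, B, Z_1, ..., Z_q)
 2:     if q = 0 then solve one tuple problem and return
 3:     form the blocks and evaluate the pairs left out
 4:     for each rectangle do
 5:         if it is crowded then evaluate its pairs
 6:         else if a slope is idle then call Strips without that slope
 7:         else if it receives no scale then evaluate its pairs
 8:         else insert it in the graph of its scale
 9:     for each scale do
10:         cover its graph by products (Lemma 4)
11:         evaluate the pairs of the uncovered rectangles
12:         solve each product (Lemma 6)
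13:     return the best pair found
```

**Theorem 3** *For fixed slopes and a fixed semialgebraic objective, the strip problem can be solved with high probability in $O(n^{2-\delta})$ time for some $\delta>0$.*

*Proof.* The proof is by induction on $q$, for all objectives and label dimensions.

For $q=0$, let $N=\lceil\sqrt n\rceil$. Index $A$ by $(v_1,v_2)\in[N]^2$ and $B$ by $(v_3,v_4)\in[N]^2$, repeating elements if necessary. The label of $a$ is $3$-free and that of $b$ is $1$-free, so Theorem 2 applies with $k=4$.

For $q\ge1$, the recursive calls belong to at most $2q$ fixed types, according to the slope removed and the side receiving its label. The induction hypothesis therefore supplies a common $\delta'$. Every pair is evaluated, belongs to a recursive call, or belongs to one of the $O(K^5)$ products. This proves correctness. The total time is

$$\tilde O\!\left(nh^7+\frac{n^2}{K}+K^5\Big(\frac{n^2}{L}+L^{c'}n^{2-\eta'}\Big)\right).$$

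Choose $\zeta$ so small that $L\le n^{1/5}$ and $K^6L^{c'}\le n^{\eta'}$. The time is then $\tilde O(n^2/K)$, and $K\ge n^{\zeta\delta'/8}$. $\square$

Lemma 2 now gives the general result.

**Theorem 4** *For a fixed finite set of directions and a fixed semialgebraic objective, the vertex problem can be solved on a real RAM in $O(n^{2-\delta})$ time, with probability at least $1-1/n$, for some $\delta>0$.*

Combining this with Observation 1 gives the main result.

**Theorem 5** *For every $s$ there is $\delta_s>0$ with the following property. For every fixed polygonal gauge with $s$ sides, an exact optimal solution of the SSWPLD with arbitrary real centers and non-negative real radii and weights can be found on a real RAM in $O(n^{2-\delta_s})$ time, with probability at least $1-1/n$.*

Observation 1 does not use the signs of the weights, so negative weights are allowed as well. The customers may also use different gauges from a fixed finite list, with $\delta$ depending on their total number of sides. Two further consequences hold in the same model and with the same success probability.

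**Corollary 1** *For fixed directions and a fixed semialgebraic function $\Psi$, a point minimizing $\Psi(S(X))$ over the whole plane can be found in $O(n^{2-\delta})$ time. In particular, this bound holds for placing a translate of a fixed convex polygon so as to cover points of maximum total weight.*

*Proof.* Add a polygon with vector $0$, if necessary, so that the arrangement has a vertex. The $k$ directions divide the plane around the origin into $2k$ rays, $2k$ open sectors and the origin itself. Choose one vector $e$ in each of these sets.

Every face of the arrangement contains $X+\varepsilon e$ for all small $\varepsilon>0$, for some vertex $X$ and some chosen $e$. For a fixed $e$, the condition that $X+\varepsilon e\in P_i$ for all small $\varepsilon>0$ defines a polygon with the same bounding lines as $P_i$. Apply Theorem 4 once for each $e$, and compute a suitable $\varepsilon$ for the best answer in linear time.

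For the covering problem, let $P_i$ be the set of translations that cover point $i$, let $c_i$ be its weight, and take $\Psi(S)=-S$. $\square$

**Corollary 2** *For a fixed polytopal gauge in fixed dimension $D\ge2$, the SSWPLD can be solved in $O(n^{D-\delta})$ time for some $\delta>0$.*

*Proof.* Partition every ball into $O(1)$ relatively open simplices on which the gauge is affine, using the same partition of $\mathcal B$ for all. These simplices are described by $O(n)$ hyperplanes with finitely many normal directions.

An optimum lies at a vertex of their arrangement, hence in one of the $O(n^{D-2})$ planes cut out by $D-2$ independent hyperplanes. These planes have finitely many orientations. In each of them, minimizing $F$ is a vertex problem as in Observation 1. $\square$

## 4 The other $\ell_p$ norms

Theorem 5 covers $p=1$ and $p=\infty$. For the remaining values of $p$, the boundary of the unit ball has infinitely many tangent directions. This allows one norm to encode arithmetic progressions of every length. The use of progressions as a source of geometric hardness, and the random coloring below, follow Fischer [13].

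**Theorem 6** *Fix $1<p<\infty$ and $0<\delta\le1$. Suppose that a real RAM algorithm finds, with probability at least $2/3$, a $(1+\varepsilon)$-approximate solution of the $\ell_p$ SSWPLD in $O(n^{2-\delta}\log^{O(1)}(1/\varepsilon))$ time. Then, for every fixed $k\ge3$, a non-constant $k$-term arithmetic progression in a set $A\subseteq[N]$ can be detected with high probability in $\tilde O(N^{2-\delta})$ time in the same model.*

*Proof.* Partition $A$ randomly into $A_1,\dots,A_k$. A given progression has its $t$-th term in $A_t$ for all $t$ with probability $k^{-k}$. It suffices to find such a progression when it exists, and to repeat $O(\log N)$ times. We may assume that no $A_t$ is empty. Put $\ell_t(x,y)=x+ty$ and

$$G(X)=\sum_{t=1}^k\operatorname{dist}(\ell_t(X),A_t)^2.$$

A progression gives a zero of $G$ with Euclidean length $|X|=O(N)$. Conversely, if $G(X)<1/16$, then the nearest elements $a_t\in A_t$ satisfy $|a_{t-1}-2a_t+a_{t+1}|<1$. They form a progression, which is non-constant because the sets $A_t$ are disjoint.

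Let $a_{t,1}<a_{t,2}<\cdots$ be the elements of $A_t$, and let $\mu_{t,j}=(a_{t,j}+a_{t,j+1})/2$. Then

$$\operatorname{dist}(z,A_t)^2=(z-a_{t,1})^2+\sum_j2(a_{t,j+1}-a_{t,j})\min\{0,\mu_{t,j}-z\}. \tag{3}$$

Let $\gamma$ be the $\ell_p$ norm and $M=N^7$. We reproduce (3) on the disk $|X|\le N^2$. Off the coordinate axes $\gamma$ is smooth, and its Hessian at $u$ is positive semidefinite with kernel $\mathbb Ru$.

*The squares.* Let $u_t$ satisfy $\gamma(u_t)=1$ and $\ell_t(u_t)=0$. It lies off the axes, so the Hessian form at $u_t$ is $\kappa_t\ell_t^2$ with $\kappa_t>0$. Place two customers at $(a_{t,1},0)\pm Mu_t$, each with weight $M/\kappa_t$ and radius $M^3$. Their linear Taylor terms cancel. On the disk they contribute

$$2M^2/\kappa_t+(\ell_t(X)-a_{t,1})^2+O(N^6/M).$$

*The minima.* There is a vector $u'_t$ off the axes, with $\gamma(u'_t)=1$, at which the gradient of $\gamma$ is $-(1,t)/\tau_t$ for some $\tau_t>0$. For each $j$, place a customer at $-Mu'_t$, with radius $M-\mu_{t,j}/\tau_t$ and weight $2\tau_t(a_{t,j+1}-a_{t,j})$. On the disk,

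$$\gamma(X+Mu'_t)=M-\ell_t(X)/\tau_t+O(N^4/M).$$

These customers have total weight $O(N)$. They therefore reproduce the sums in (3), up to a constant and an error $O(N^5/M)$.

The instance has at most $N+2k$ customers. On the disk, $F=C+G+O(1/N)$ for a number $C$ independent of $X$. Moreover, $F(0)=O(M^2)$.

Points outside the disk are not near-optimal. Let $F_0$ be the untruncated cost of the $2k$ customers of the first kind. On the boundary of the disk, $F_0(X)-F_0(0)=\Omega(N^4)$. By convexity, $F_0(X)-F_0(0)=\Omega(N^2|X|)$ everywhere outside it. The cost of the other customers is $O(N)$-Lipschitz. Thus $F(X)\ge F(0)+1$ outside the disk, as long as no radius $M^3$ is exceeded. If one is exceeded, then $F(X)=\Omega(M^4)$ and the same inequality holds.

Run the assumed algorithm with $\varepsilon=N^{-15}$. Its additive error is $O(1/N)$, so it returns a point of the disk. If the required progression exists, that point has $G(X)=O(1/N)$. The nearest elements then give a progression, which is verified directly. $\square$

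The known savings for progression detection [5, 14] tend to zero as $k$ grows. If no positive saving is possible uniformly in $k$ for randomized real RAM algorithms, then Theorems 5 and 6 classify the $\ell_p$ norms: the SSWPLD can be solved to high accuracy with an exponent below $2$ exactly when $p\in\{1,\infty\}$. This assumption is unproved, and Theorem 5 does not depend on it.

## 5 Conclusions

For every fixed polygonal gauge, the SSWPLD can be solved polynomially faster than its regions can be listed in the worst case. The algorithm is randomized, and it needs no assumption on the spread of the data or on degenerate intersections. It does not solve the Euclidean problem in subquadratic time. Theorem 6 shows that a polynomial saving there would require a further advance in progression detection.

**Finite precision.** Suppose that the unit polygon is rational and the data are $b$-bit integers. Apart from accumulating sums of input coefficients, the algorithm evaluates only rational expressions of bounded size. It can then be run exactly with numbers of $O(b+\log n)$ bits.

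**Open questions.** The saving $\delta_s$ is far too small to be of practical use, and no attempt has been made to optimize it. The rectilinear norm, with four directions, is the natural case in which to seek a substantial saving. It is also open whether the random choices in Lemmas 1, 4 and 6 and in Theorem 2 can be removed.
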